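# Fixed Effects Inference After Random Effects Selection by REML Under Symmetric Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Random effects are often selected by penalized restricted maximum likelihood (REML), and the fixed effects are then analyzed as if the selected covariance had been given. We prove that this practice is asymptotically valid under conditions that allow every candidate covariance model to be wrong and the selection to have no limit. We assume $n$ independent clusters of bounded size, a correct mean with a regular design, working covariances bounded below, a deterministic penalty that is $O(n)$ at a baseline model, and symmetric errors with bounded fourth moments and Fisher information.

Let the number of fixed effects be fixed, and let $\kappa$ be the largest number of parameters in a candidate model plus the logarithm of the number of candidates. If $\kappa=o(n)$, all fits whose criterion is within $o(\sqrt{n/\kappa})$ of the maximum have asymptotically the same standard normal sandwich Wald statistic. Both orders are sharp. If random slopes on the fixed effects covariates can be added at a penalty of $o(n)$, the ordinary model-based intervals also have at least nominal asymptotic coverage, whether or not those slopes are selected. The conclusions can fail for skewed or discrete errors.

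**Keywords:** BIC; Misspecification; Mixed-effects models; Post-selection inference

## 1. INTRODUCTION

In many applications of mixed-effects models the scientific question concerns a fixed effect, and the random effects matter because they determine its standard error. Too few random effects can bias that standard error (Lange and Laird 1989), while too many produce singular fits. Barr et al. (2013) recommended keeping the random effects structure maximal to protect the level of tests. Matuschek et al. (2017) recommended selecting it to gain power. Both recommendations rest mainly on simulations.

Many selection methods are available, including those of Jiang et al. (2008), Bondell, Krishna, and Ghosh (2010), and Fan and Li (2012). Our starting point is Lin, Pang, and Jiang (2013). They select the random effects first, by REML with an adaptive penalty on the variances, and then treat the resulting covariance as known. They justify this order by an oracle property at a fixed, correctly specified model. For regression coefficients, such pointwise results do not give uniformly valid inference (Leeb and Pötscher 2005). We ask whether the same objection applies to the selection of random effects.

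Work on post-selection inference has concentrated on correcting the usual intervals (Berk et al. 2013). For mixed models, Claeskens, Reluga, and Sperlich (2021) treated selection of fixed effects with a given covariance structure, and Rügamer, Baumann, and Greven (2022) conditioned on the selection event. Vesely and Andreella (2026) avoided specifying the random effects.

The closest results concern misspecified working covariances. The usual sandwich theory assumes that a finite-dimensional covariance estimate converges to a deterministic limit (Liang and Zeger 1986; Romano and Wolf 2017). Chaudhuri (2026) used randomization to allow a nonunique optimum in a compact parameter set. Young and Shah (2024, Remark 2) noted that their variance estimator does not account for selection among working models. When many wrong models fit about equally well, the selected covariance need not approach any deterministic sequence. A uniform bound over the candidates does not help, because the largest of their Wald statistics can be of order $\sqrt\kappa$.

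We show that no correction is needed for independent clusters of bounded size with a correct mean and smooth symmetric errors. Under the regularity conditions summarized in Section 4, and for a fixed number of fixed effects, the results are as follows.

1. Sandwich inference after penalized REML or maximum likelihood (ML) is uniformly asymptotically valid when $\kappa=o(n)$. It is valid simultaneously for all fits within $o(\sqrt{n/\kappa})$ of the maximum. No signal strength, identifiability, or design condition is placed on the random effects.
2. Model-based inference is also valid, possibly conservatively, if random slopes on the fixed effects covariates are available at a penalty of $o(n)$. Thus it suffices to make the *candidate set* maximal.
3. After a small randomization of the residuals, sandwich inference is valid for any selection algorithm that uses only their within-cluster outer products and returns a candidate with nondegenerate information.
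4. The two orders in the first result cannot be improved. Neither symmetry nor the existence of a smooth density can be dropped.

Symmetry has long been used to prove unbiasedness of estimated generalized least squares (Kackar and Harville 1981). That argument changes the signs of all errors at once. Normality calls for changing them one cluster at a time, and REML is not invariant under such changes. We compare REML with a selection rule that is invariant, by bounding the curvature of the maximized likelihood under shifts of the errors. The resulting stability of near-maximizers is related to the theorem of Caponnetto and Rakhlin (2006) for a fixed Donsker class. Here the complexity may be almost $n$, and the estimates must agree to $o(n^{-1/2})$.

Section 2 defines the selection step and Section 3 the standard errors. Section 4 states the theorems, Section 5 applies them, and Section 6 discusses their scope. Assumptions and proofs are in the Appendix.

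## 2. PENALIZED RESTRICTED LOG-LIKELIHOOD FOR RANDOM EFFECTS

### 2.1 Restricted Log-Likelihood

We observe independent clusters
$$y_i=X_i\beta+e_i,\qquad i=1,\dots,n,$$
where $X_i$ is a deterministic $n_i\times p$ matrix and $N=\sum_i n_i$. The true covariance $\Sigma_i$ of $e_i$ need have no particular form. The analyst uses working covariances $V_i(\theta)$, $\theta\in\Theta$. For the linear mixed-effects model,
$$V_i(\theta)=Z_iDZ_i^T+\sigma^2I_{n_i}. \tag{1}$$

Symbols without the subscript $i$ denote stacked vectors and designs, or block diagonal covariances. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Put
$$W_i=V_i^{-1},\qquad M(\theta)=X^TWX,\qquad \hat\beta(\theta)=M^{-1}X^TWy,\qquad \hat e=y-X\hat\beta(\theta).$$
Up to a constant, the log-likelihood is
$$\ell(\theta)=-\tfrac12\left\{\hat e^TW\hat e+\log\det V+\iota\log\det(M/n)\right\},$$
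with $\iota=1$ for REML and $\iota=0$ for profile ML. Either may be used.

### 2.2 Penalized Restricted Log-Likelihood

The set $\Theta$ is a union of $J$ candidate models. In each, the $V_i$ are affine functions of at most $k$ real parameters ranging over an arbitrary set. Define
$$\kappa=k+p+\log J.$$
For a deterministic penalty $\operatorname{pen}(\theta)\ge0$ and a deterministic tolerance $\nu\ge0$, let
$$F(\theta)=\ell(\theta)-\operatorname{pen}(\theta),\qquad \mathcal N=\Big\{\theta\in\Theta:F(\theta)\ge\sup_\Theta F-\nu\Big\}.$$
The set $\mathcal N$ resembles the fence of Jiang et al. (2008). Our results hold simultaneously over it, so the final choice within $\mathcal N$ may depend on the data in any way.

## 3. STANDARD ERRORS FOR FIXED EFFECTS

Fix a unit vector $c\in\mathbb R^p$, and for each $\theta$ put
$$\gamma=nM^{-1}c,\qquad m_i=\gamma^TX_i^TW_iX_i\gamma,\qquad \hat u_i=\gamma^TX_i^TW_i\hat e_i.$$
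The model-based and sandwich standard errors of $c^T\hat\beta(\theta)$ are given by
$$\mathrm{se}_M^2=c^TM^{-1}c=n^{-2}\sum_i m_i,\qquad \mathrm{se}_S^2=n^{-2}\sum_i\hat u_i^2.$$
Let $T_M(\theta)$ and $T_S(\theta)$ be $c^T\{\hat\beta(\theta)-\beta\}$ divided by these standard errors.

The model-based standard error can be much smaller than the sandwich one only if a random slope would improve the fit substantially or a single cluster has large leverage.

**Proposition 1.** *Fix any data and any $\theta$. Let $\Lambda$ be the supremum of the increase in $\ell$ obtained by replacing every $V_i$ with $V_i+\tau X_i\gamma\gamma^TX_i^T$, over $\tau\ge0$. With $h=\max_i m_i/\sum_i m_i$,*
$$\mathrm{se}_S\le\big(1+\sqrt{2\Lambda h}\big)\,\mathrm{se}_M.$$

In particular, $\mathrm{se}_S\le\mathrm{se}_M$ at an unpenalized maximizer of a model with unstructured random slopes on all columns of $X_i$, even if the fit is singular. Proposition 1 is a finite-sample counterpart of Chesher's (1984) observation that the score for parameter heterogeneity is the discrepancy in the information identity.

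## 4. THEORETICAL RESULTS

Assumptions 1–3 in the Appendix require:

- bounded cluster sizes and a regular fixed effects design, normalized so that $X^TX=nI_p$;
- symmetric errors with bounded fourth moments and bounded Fisher information for location and scale;
- working covariances bounded below, and one bounded candidate with penalty $O(n)$.

Assumption 4 says that a random slope on a combination of the columns of $X_i$ can be added at a penalty of at most $\lambda$.

The designs, error laws, candidates, penalty, $c$, $p$, $\kappa$, $\nu$, and $\lambda$ may all change with $n$. The conclusions are therefore uniform over these objects. Write
$$\eta=\sqrt{\kappa/n},\qquad \delta^2=p(p+\nu)\eta.$$
For fixed $p$, the condition $\delta\to0$ is equivalent to
$$(1+\nu)^2\kappa=o(n). \tag{2}$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\delta\to0$.*

**1a** *There are weights $W_i^\circ$, depending on the data only through $e_1e_1^T,\dots,e_ne_n^T$, whose information matrix $M^\circ$ and weighted least squares estimate $\hat\beta^\circ$ satisfy*
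$$\sup_{\theta\in\mathcal N}\left\{\sqrt n\,|\hat\beta(\theta)-\hat\beta^\circ|+n^{-1}\|M(\theta)-M^\circ\|\right\}=O_p(\delta).$$

**1b** *There are random variables $T^\circ\to_d N(0,1)$ such that $\sup_{\theta\in\mathcal N}|T_S(\theta)-T^\circ|\to_p0$.*

Theorem 1 says that even an analyst who reports the most significant model in $\mathcal N$ has a test of the correct asymptotic level. The weights $W_i^\circ$ may remain random in the limit.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\delta\to0$.*

**2a** *If Assumption 4 holds with $p\lambda=o(n)$, then for every $\alpha\in(0,1)$,*
$$\liminf_{n\to\infty}P\left\{|T_M(\theta)|\le z_{1-\alpha/2}\text{ for all }\theta\in\mathcal N\right\}\ge1-\alpha.$$

**2b** *If some $\theta^*\in\Theta$ has $V_i(\theta^*)=\Sigma_i$ for all $i$ and $\operatorname{pen}(\theta^*)=o(n)$, then both $\mathrm{se}_M^2$ and $\mathrm{se}_S^2$ equal $\{1+o_p(1)\}\,c^T(X^T\Sigma^{-1}X)^{-1}c$, uniformly on $\mathcal N$.*

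Part 2a allows every candidate to be wrong. Part 2b shows that, when a correct candidate has a small penalty, the intervals have the asymptotic length attained with known covariance. Correct selection is not required.

Membership in $\mathcal N$ can be hard to certify in a large search. The next result does not require any criterion to be maximized. Let $\tilde\beta$ be the ordinary least squares estimate, draw $\zeta\sim N(0,I_p)$ independently of the data, and put
$$b=\tilde\beta+a_n\zeta/\sqrt n,\qquad r_i=y_i-X_ib.$$
Randomization is a familiar device in selective inference (Tian and Taylor 2018). Here it is only $p$-dimensional and is not used in the final analysis.

**Theorem 3.** *Suppose that Assumptions 1–3 hold with constant $K$, that $a_n^2/p\to\infty$, and that $a_np\eta\to0$. Let $\hat\theta$ be any measurable function of $r_1r_1^T,\dots,r_nr_n^T$ and the designs, with values in $\{\theta\in\Theta:M(\theta)\succeq nI_p/K\}$. Then $T_S(\hat\theta)\to_dN(0,1)$.*

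A suitable $a_n$ exists whenever $p^3\kappa=o(n)$. The Gaussian likelihood with $\beta$ held at $b$ depends only on these outer products. The theorem therefore allows greedy searches, local optimization, adaptive penalties, and cross-validation based on that likelihood.

**Theorem 4.** *Let $p=1$.*

**4a** *Let $1\le k_n\le n$ be integers and $\nu_n\ge0$, with $(1+\nu_n)^2k_n/n\not\to0$. There are Gaussian examples satisfying Assumptions 1–3, with $\kappa\le k_n+1$ and $\nu=\nu_n$, for which conclusion 1b fails.*

**4b** *There is an example with bounded $\kappa$ and $\nu=\lambda=0$, satisfying Assumptions 1–4 except that the centered errors are skewed, in which neither $T_S$ nor $T_M$ at the selected model is asymptotically standard normal.*

**4c** *There is an example with bounded $\kappa$ and $\nu=\lambda=0$, satisfying Assumptions 1–4 except that the symmetric errors are discrete, in which both two-sided intervals asymptotically undercover.*

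For $p=1$, condition (2) is thus necessary and sufficient for conclusion 1b to hold over all candidate families of a given complexity.

## 5. EXAMPLES

In both examples Assumptions 1 and 2 hold, $p$ is fixed, and the working model is (1) with $D\succeq0$ and $\sigma^2\ge1/K$. The $q$ columns of $Z_i$ include those of $X_i$ and are otherwise arbitrary. Assumption 3 holds with the baseline $D=0$, $\sigma^2=1$.

**Example 1 (subset selection).** Allow unstructured random effects on any of the columns of $X_i$ and on at most $s$ other columns. Then $\kappa=O(1+s^2+s\log q)$. Adding slopes on the columns of $X_i$ adds at most $p(s+p)$ parameters, so AIC and BIC have $\lambda=O\{(s+1)\log n\}$. By Theorems 1 and 2a, both the sandwich and the model-based intervals are asymptotically valid after AIC or BIC selection whenever
$$s^2+s\log q=o(n).$$
The true covariance need not be sparse or of the form (1).

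**Example 2 (adaptive penalties tuned by BIC).** Let $\Theta$ be the full model, so that $k=q(q+1)/2+1$, and take $\operatorname{pen}=0$ and $\lambda=0$. Any estimate in $\Theta$ whose BIC is no larger than that of the global unpenalized REML fit lies in $\mathcal N$ with $\nu=\frac12k\log N$. Condition (2) holds if
$$q^6\log^2n=o(n).$$
This covers the first stage of Lin, Pang, and Jiang (2013), with its estimated weights and thresholding, provided its output lies in $\Theta$ and its BIC comparison includes that unpenalized fit. Their second-stage criterion depends on the data, up to an additive constant, only through $\hat\beta(\theta)$ and $M(\theta)$. Theorem 1a controls both.

## 6. REMARKS

Two mechanisms make the selection harmless. Covariance selection responds mainly to the outer products of the errors, whereas the error of a fixed effects estimate is driven by their signs. In addition, an omitted random slope that would distort the standard error by a constant factor would raise the log-likelihood by order $n$ when $p$ is fixed. It therefore cannot be excluded by a penalty of order $o(n)$.

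The second mechanism requires candidate slopes on cluster-level covariates too, where they represent unequal variances between clusters. With few clusters the factor $1+\sqrt{2\Lambda h}$ can be large, so the results are compatible with inflated error rates in small samples.

The theorems concern inference in the full fixed effects model. They do not justify unadjusted intervals after fixed effects have also been dropped. They also do not cover unbounded cluster sizes or crossed random effects, the latter being central to Barr et al. (2013). We do not claim that the dependence on $p$ is optimal.

## APPENDIX: ASSUMPTIONS AND PROOFS

### A.1 Assumptions

The constant $K\ge1$ does not depend on $n$.

**Assumption 1.** $n_i\le K$, $X^TX=nI_p$, $\|X_i\|^2\le Kp$, and $n^{-1}\sum_i|X_iu|^4\le K|u|^4$ for all $u$.

**Assumption 2.** The $e_i$ are independent and $E|e_i|^4\le K$. Each has a density $f_i(x)=f_i(-x)$ with a weakly differentiable square root, and
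$$\int(1+|x|^2)\,|\nabla\sqrt{f_i}(x)|^2\,dx\le K.$$

**Assumption 3.** $V_i(\theta)\succeq I/K$ for all $i$ and $\theta$. Some $\theta_b\in\Theta$ has $V_i(\theta_b)\preceq KI$ for all $i$ and $\operatorname{pen}(\theta_b)\le Kn$.

**Assumption 4.** For every $\theta\in\Theta$ and $|u|\le1$, some $\theta'\in\Theta$ has $V_i(\theta')=V_i(\theta)+X_iuu^TX_i^T$ for all $i$ and $\operatorname{pen}(\theta')\le\operatorname{pen}(\theta)+\lambda$.

Assumption 2 holds, for a suitable $K$, if $e_i$ is any symmetric vector with bounded fourth moment plus independent noise $\varepsilon_i\sim N(0,\sigma_0^2I)$ with $\sigma_0>0$ fixed. Indeed, the score is then $-E(\varepsilon_i\mid e_i)/\sigma_0^2$.

For a unit vector $u$, integration by parts gives $1=-2\int(u^Tx)\sqrt{f_i}\,u^T\nabla\sqrt{f_i}$. The Cauchy–Schwarz inequality and the moment bound then give
$$I/(4K)\preceq\Sigma_i\preceq\sqrt K\,I. \tag{3}$$

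Below, $C$ denotes constants depending only on $K$. Statements about suprema over $\mathcal N$ are understood in outer probability.

### A.2 Three Lemmas

**Lemma 1.** *Let $t$ range over a union of at most $J^2$ subsets of $\mathbb R^{2k+p}$. On each subset, let the entries of a vector or matrix $H_i(t)$ be ratios of polynomials of degree at most $C$, with a common positive denominator for each $i$. Suppose $|H_i(t)|\le h_i$. For independent centered $\xi_i$,*
$$E\sup_t\Big|\sum_i\langle H_i(t),\xi_i\rangle\Big|\le C\Big(\kappa\sum_ih_i^2E|\xi_i|^2\Big)^{1/2}.$$

*Proof.* We use Warren's bound in the form given by Goldberg and Jerrum (1995): $m\ge d$ polynomials of degree at most $r$ in $d$ variables have at most $(8erm/d)^d$ sign patterns. Put $d=2k+p$. If the subgraphs of the functions $(i,z)\mapsto\langle H_i(t),z\rangle$ shatter $m\ge d$ points, then $2^m\le J^2(Cm/d)^d$, so $m\le C\kappa$.

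By Theorem 2.6.7 of van der Vaart and Wellner (1996), their $L_2$ entropy at radius $x\in(0,1)$ times the norm of the envelope $h_i|z|$ is at most $C\kappa\log(C/x)$. Symmetrization and Dudley's entropy bound, applied conditionally on the $\xi_i$, give the bound $CE(\kappa\sum_ih_i^2|\xi_i|^2)^{1/2}$. Jensen's inequality completes the proof. ∎

Since $W_i=\operatorname{adj}(V_i)/\det V_i$ and $n_i\le K$, Lemma 1 applies to the expressions used below, which have bounded degree in $W_i(\theta)$, $W_i(\theta')$, and a bounded vector in $\mathbb R^p$.

**Lemma 2.** *Fix $v_i\in\mathbb R^{n_i}$ and let $\mu_i=E\{e_i\mid(e_i-v_i)(e_i-v_i)^T\}$. Then $E\mu_i=0$ and $E|\mu_i|^2\le C|v_i|^2$.*

*Proof.* Drop the subscript. Clearly $E\mu=Ee=0$. If $|v|>1$, use $E|\mu|^2\le E|e|^2$.

Otherwise put $f_\pm(x)=f(x\pm v)$. By symmetry, $x=e-v$ has density $f_+$ and $-x$ has density $f_-$. Hence $\mu-v=x(f_+-f_-)/(f_++f_-)$, and
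$$E|\mu-v|^2=\frac12\int|x|^2\frac{(f_+-f_-)^2}{f_++f_-}\le\int|x|^2\big(\sqrt{f_+}-\sqrt{f_-}\big)^2.$$
The last integral is at most
$$2|v|^2\int_{-1}^1\!\int|x|^2\,|\nabla\sqrt f(x+sv)|^2\,dx\,ds\le8K|v|^2.\qquad∎$$

**Lemma 3.** *Under the conditions of Theorem 1, there is $c_0\in(0,1/K]$, depending only on $K$, such that*
$$\mathcal N\subseteq\Theta^\circ:=\{\theta\in\Theta:M(\theta)\succeq c_0nI_p\}$$
*with probability tending to one.*

*Proof.* With probability tending to one, $|e|^2\le Cn$, and then $F(\theta_b)\ge-Cn$. Since $\nu=o(n)$, every $\theta\in\mathcal N$ then satisfies $\log\det V+\iota\log\det(M/n)\le Cn$.

Let $l_1\ge\dots\ge l_N\ge1/K$ be the eigenvalues of $V$. Interlacing gives $\log\det(M/n)\ge-\sum_{j\le p}\log l_j$. For either value of $\iota$, it follows that $\sum_{j>p}\log(Kl_j)\le Cn$, and each term is nonnegative.

Thus at most $p+Cn/A$ clusters have $\|V_i\|>\exp(A)/K$. For a large constant $A$ and large $n$, this number is at most $n/(4K)$. For a unit vector $u$, the Cauchy–Schwarz inequality and Assumption 1 show that these clusters contribute at most $n/2$ to $\sum_i|X_iu|^2=n$. The remaining clusters give $u^TMu\ge K\exp(-A)n/2$. ∎

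We also record a lower bound for the sandwich variance. On $\Theta^\circ$ we have $1/K\le|\gamma|\le1/c_0$ and
$$c_0|\gamma|^2\le n^{-1}\gamma^TM\gamma\le|\gamma|\Big(n^{-1}\sum_i|W_iX_i\gamma|^2\Big)^{1/2}.$$
Apply Lemma 1 to $H_i=W_iX_i\gamma\gamma^TX_i^TW_i$ and $\xi_i=e_ie_i^T-\Sigma_i$, treating $\gamma$ as a free bounded parameter, so that $h_i\le Cp$. Together with (3), this gives
$$\inf_{\theta\in\Theta^\circ}\frac1n\sum_i(\gamma^TX_i^TW_ie_i)^2\ge\frac{c_0^2}{4K^3}-O_p(p\eta). \tag{4}$$

### A.3 Curvature of the Maximized Likelihood

Write $F=L+Q$, where
$$L(\theta)=-\tfrac12e^TWe-\omega(\theta),\qquad Q(\theta)=\tfrac12U^T(M/n)^{-1}U,\qquad U(\theta)=X^TWe/\sqrt n.$$
The deterministic term $\omega$ collects the determinants and the penalty.

We identify $\Theta^\circ$ with the closure of $\{(W(\theta),\omega(\theta)):\theta\in\Theta^\circ\}$. This changes none of the suprema or infima we use. Since $W$ is bounded and $\omega$ is bounded below, the maxima below are attained and maximizers can be chosen measurably.

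For deterministic $v\in\mathbb R^N$, let $\theta_v$ maximize $L(\theta)+v^TWe$ over $\Theta^\circ$. Let $\mathcal G_v$ be the $\sigma$-field generated by the matrices $(e_i-v_i)(e_i-v_i)^T$. The identity
$$L(\theta)+v^TWe=-\tfrac12(e-v)^TW(e-v)+\tfrac12v^TWv-\omega(\theta)$$
shows that $\theta_v$ can be chosen $\mathcal G_v$-measurable. Denote the maximizer for $v=0$ by $\theta^\circ$, and mark quantities evaluated there with $\circ$. Define
$$G(v)=\max_{\Theta^\circ}\{L(\theta)+v^TWe\}-L(\theta^\circ)-v^TW^\circ e\ \ge0.$$

**Lemma 4.** *With $B(v)=C(\kappa\sum_i|v_i|^4)^{1/2}$,*
$$EG(v)\le B(v),\qquad E\{G(v)-B(v)\}_+^2\le C\Big(|v|^2+\sum_i|v_i|^4\Big).$$

*Proof.* Let $\mu=E(e\mid\mathcal G_v)$, whose independent blocks are given by Lemma 2. Put $S=\sup_\theta|v^TW(\theta)\mu|$. Since $L(\theta_v)\le L(\theta^\circ)$,
$$G(v)\le S+v^TW(\theta_v)(e-\mu)-v^TW^\circ e.$$
Conditionally on $\mathcal G_v$ and $\mathcal G_0$, respectively, the last two terms are sums of independent centered variables. Each therefore has mean zero and variance at most $C|v|^2$.

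Lemmas 1 and 2, with $H_i=W_iv_i$, give $ES\le B(v)$. Replacing $\mu_i$ by an independent copy $\mu_i'$ changes $S$ by at most $K|v_i||\mu_i-\mu_i'|$. The Efron–Stein inequality gives $\operatorname{var}S\le C\sum_i|v_i|^4$. Both assertions follow. ∎

### A.4 Proof of Theorem 1

Note that $\eta\ge n^{-1/2}$ and $p^2\eta\le\delta^2\to0$. For $\theta\in\Theta^\circ$ put
$$g(\theta)=L(\theta^\circ)-L(\theta),\qquad \Delta(\theta)=|U(\theta)-U^\circ|,\qquad \rho(\theta)=|(W-W^\circ)e|/\sqrt n.$$

*Step 1: two inequalities valid for every $\theta$.* By definition,
$$G(v)\ge\{v^T(W-W^\circ)e-g(\theta)\}_+.$$
For $t>0$, let $G_t$ be the average of $G(tX\zeta/\sqrt n)$ over $\zeta\sim N(0,I_p)$. Let $G_t'$ be the average of $G(t\zeta/\sqrt n)$ over $\zeta\sim N(0,I_N)$. The positive part of a standard normal variable has mean greater than $1/3$. Hence, simultaneously for all $\theta\in\Theta^\circ$,
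$$\Delta(\theta)\le3\{G_t+g(\theta)\}/t,\qquad \rho(\theta)\le3\{G_t'+g(\theta)\}/t. \tag{5}$$

For $v=tX\zeta/\sqrt n$, we have $|v|^2=t^2|\zeta|^2$ and $\sum_i|v_i|^4\le Kt^4|\zeta|^4/n$. For $v=t\zeta/\sqrt n$, we have $E\sum_i|v_i|^4\le Ct^4/n$. Lemma 4 and Jensen's inequality yield
$$EG_t\le Ct^2p\eta,\qquad EG_t'\le Ct^2\eta,\qquad E(G_t-Ct^2p\eta)_+^2\le C(t^2p+t^4p^2/n). \tag{6}$$

*Step 2: the gap $g$ is small on $\mathcal N$.* Since $Q\ge0$, we have $\sup F\ge L(\theta^\circ)$. Thus, on $\mathcal N\cap\Theta^\circ$,
$$g(\theta)\le Q(\theta)+\nu\le\frac{\{|U^\circ|+\Delta(\theta)\}^2}{2c_0}+\nu. \tag{7}$$
Conditioning on $\mathcal G_0$ gives $E|U^\circ|^2\le Cp$.

Fix $A\ge1$ and put $R_0=A\sqrt{p+\nu}$. The event on which $\mathcal N\subseteq\Theta^\circ$, $|U^\circ|\le R_0$, and $|e|\le n$ has probability at least $1-C/A^2-o(1)$. On this event, suppose that $R<\Delta(\theta)\le2R$ for some $\theta\in\mathcal N$ and $R=2^jR_0$, $j\ge0$. Then (7) gives $g(\theta)\le C_1R^2$, with $C_1=1+9/(2c_0)$. Taking $t=6C_1R$ in (5) forces
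$$G_t>t^2/(36C_1).$$
Because $p\eta\to0$, the last bound in (6) shows that this has probability at most $C(p/R^2+p^2/n)$ for large $n$.

On the same event $\Delta\le K|e|\le Kn$, so only $O(\log n)$ values of $j$ can occur. The sum of these probabilities is at most $C/A^2+Cp^2(\log n)/n=C/A^2+o(1)$. Letting $A$ grow and using (7), we obtain
$$\sup_{\mathcal N}\{g(\theta)+Q(\theta)\}=O_p(p+\nu). \tag{8}$$

*Step 3: proof of 1a.* Use (6) and (8) in (5). Take $t^2=(p+\nu)/(p\eta)$ for $\Delta$ and $t^2=(p+\nu)/\eta$ for $\rho$. This gives
$$\sup_{\mathcal N}\Delta=O_p(\delta),\qquad \sup_{\mathcal N}\rho=O_p(\delta/\sqrt p). \tag{9}$$
Next use (3) and Lemma 1, with $H_i=\{W_i(\theta)-W_i(\theta')\}^2$ and $\xi_i=e_ie_i^T-\Sigma_i$. Uniformly on $\mathcal N$,
$$\frac1n\sum_i|W_i-W_i^\circ|^2\le4K\rho^2+O_p(\eta)=O_p(\delta^2/p).$$
The Cauchy–Schwarz inequality and Assumption 1 then give $\|M-M^\circ\|/n=O_p(\delta/\sqrt p)$. Since $\sqrt n(\hat\beta-\beta)=(M/n)^{-1}U$ and $|U^\circ|=O_p(\sqrt p)$, part 1a follows from (9). We also have $|\gamma-\gamma^\circ|=O_p(\delta/\sqrt p)$.

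*Step 4: proof of 1b.* Put $u_i^\circ=\gamma^{\circ T}X_i^TW_i^\circ e_i$ and
$$T^\circ=\sum_iu_i^\circ\Big/\Big\{\sum_i(u_i^\circ)^2\Big\}^{1/2}.$$
Given $\mathcal G_0$, the $u_i^\circ$ have fixed magnitudes and independent fair signs. By (4), the denominator is at least a constant times $\sqrt n$ with probability tending to one. Moreover,
$$\max_i|u_i^\circ|\le C\sqrt p\max_i|e_i|=O_p(\sqrt p\,n^{1/4})=o_p(\sqrt n).$$
The conditional Berry–Esseen inequality gives $T^\circ\to_dN(0,1)$.

Finally,
$$\hat u_i-u_i^\circ=-\gamma^TX_i^TW_iX_i(\hat\beta-\beta)+(\gamma-\gamma^\circ)^TX_i^TW_ie_i+\gamma^{\circ T}X_i^T(W_i-W_i^\circ)e_i.$$
By Assumption 1, the averages over $i$ of the squares of these three terms are at most
$$C|\hat\beta-\beta|^2,\qquad C|\gamma-\gamma^\circ|^2\Big(n^{-1}\sum_i|e_i|^4\Big)^{1/2},\qquad Cp\rho^2.$$
Each is $o_p(1)$ uniformly on $\mathcal N$. Since $c^T(\hat\beta^\circ-\beta)=n^{-1}\sum_iu_i^\circ$, part 1b follows from 1a and (4). ∎

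### A.5 Proofs of Proposition 1 and Theorem 2

*Proposition 1.* Let $\ell_\tau$ be the log-likelihood after the slope is added, with $\tau>0$. By the Sherman–Morrison formula, the residual quadratic form at the old $\hat\beta$ decreases by $\sum_i\tau\hat u_i^2/(1+\tau m_i)$. Refitting $\beta$ can only decrease it further. The term $\log\det V$ increases by $\sum_i\log(1+\tau m_i)\le\tau\sum_im_i$, and $\log\det M$ does not increase. Therefore
$$\sum_i\hat u_i^2\le\big(1+\tau\max_im_i\big)\Big\{\sum_im_i+\frac{2(\ell_\tau-\ell)}{\tau}\Big\}. \tag{10}$$
Bound $\ell_\tau-\ell$ by $\Lambda$ and take the infimum over $\tau$. The result is $(1+\sqrt{2\Lambda h})^2\sum_im_i$. ∎

*Theorem 2a.* On $\Theta^\circ$ we have $\max_im_i\le Cp$ and $\sum_im_i\ge n/K$. Take
$$\tau=\{(1+\lambda+\nu)/(np)\}^{1/2}\to0.$$
For large $n$, Assumption 4 applies to $u=\sqrt\tau\,\gamma$. For $\theta\in\mathcal N\cap\Theta^\circ$ it gives $\ell_\tau-\ell\le\lambda+\nu$. By (10),
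$$\mathrm{se}_S^2/\mathrm{se}_M^2\le\Big[1+C\{p(1+\lambda+\nu)/n\}^{1/2}\Big]^2=1+o(1),$$
where we used $p\nu\le\delta^2\sqrt n$. Now apply Lemma 3 and Theorem 1b. ∎

*Theorem 2b.* On $\mathcal N$, (8) gives $L(\theta^*)-L(\theta)\le Q(\theta)+\nu=o_p(n)$. Put $A_i=\Sigma_i^{1/2}W_i\Sigma_i^{1/2}$. By Lemma 1, the quadratic forms in $L$ differ from their expectations by $O_p(n\eta)$ uniformly. The terms $\log\det(M/n)$ are $O(p)$ on $\Theta^\circ$ and at $\theta^*$. Hence
$$\sum_i(\operatorname{tr}A_i-n_i-\log\det A_i)=o_p(n)$$
uniformly on $\mathcal N$.

The eigenvalues of $A_i$ lie in $(0,K^{3/2}]$, where $x-1-\log x\ge(x-1)^2/C$. With (3), this gives $n^{-1}\sum_i|W_i-\Sigma_i^{-1}|^2=o_p(1)$. By Assumption 1, both $M$ and $X^TW\Sigma WX$ are then within $o_p(n)$ of $X^T\Sigma^{-1}X$ in operator norm. This proves the claim for $\mathrm{se}_M$. For $\mathrm{se}_S$, also use the uniform approximation that gave (4) and the bound $C|\hat\beta-\beta|^2$ in Step 4. ∎

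### A.6 Proof of Theorem 3

Let $b^*=\beta+a_n\zeta/\sqrt n$. The total variation distance between the laws of $(e,b)$ and $(e,b^*)$ is at most
$$E\sqrt n\,|\tilde\beta-\beta|/a_n\le C\sqrt p/a_n\to0.$$
We may therefore use $b^*$ in place of $b$. Condition on $\zeta$. It suffices to treat $|\zeta|\le A\sqrt p$ for each fixed $A$. Then $v=X(b^*-\beta)$ is deterministic, $\kappa p|v|^2=o(n)$, and $\hat\theta$ is $\mathcal G_v$-measurable.

Put $w_i=W_iX_i\gamma$, evaluated at $\hat\theta$, so that $|w_i|^2\le Cp$. Given $\mathcal G_v$, the variables $u_i=w_i^Te_i$ are independent. By Lemmas 1 and 2, the conditional mean of their sum is
$$\sum_iw_i^T\mu_i=O_p(\sqrt{\kappa p}\,|v|)=o_p(\sqrt n).$$
Its conditional variance is
$$\sum_i\{w_i^T(e_i-v_i)\}^2-\sum_i\{w_i^T(\mu_i-v_i)\}^2.$$
Both the second sum and $\sum_i(w_i^Tv_i)^2$ are $O_p(p|v|^2)=o_p(n)$. By (4), the variance is $\{1+o_p(1)\}\sum_iu_i^2$ and is at least of order $n$.

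Each centered summand is bounded by $2\max_i|w_i||e_i-v_i|=o_p(\sqrt n)$. The conditional Berry–Esseen inequality gives $\sum_iu_i/(\sum_iu_i^2)^{1/2}\to_dN(0,1)$.

Lemma 1, applied to $H_i=W_iX_iu$ with $|u|\le1$, gives $|\hat\beta(\hat\theta)-\beta|=O_p(\sqrt{\kappa p/n})=o_p(1)$. Hence $\sum_i(\hat u_i-u_i)^2\le Cn|\hat\beta-\beta|^2=o_p(n)$, and the result follows. ∎

### A.7 Proof of Theorem 4

In all the examples $n_i=1$, $X_i=1$, and $\beta=0$. For 4a, pass to a subsequence along which one of the following two cases holds for some $\pi\in(0,1)$.

*Part 4a, first case: $k_n\ge\pi n$.* Let $e_i\sim N(0,1)$. Take $V_i=1+d_i$ with $d_i\ge0$ for $i\le\pi n$, and $V_i=1$ otherwise. Use unpenalized ML. This is also REML with the nonnegative penalty $-\frac12\log(M/n)$.

Profiling out $d_i$ gives the loss $x^2$ for $|x|\le1$ and $1+\log x^2$ otherwise. Its weight function is $w(x)=\min(1,x^{-2})$, and its score $\psi(x)=xw(x)$ is Lipschitz. The expected criterion is uniquely optimized at zero, because the loss is even and increasing in $|x|$. Standard M-estimation theory gives
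$$\sqrt n\,\hat\beta\to_dN(0,B/A^2),\qquad n\,\mathrm{se}_S^2\to_pB/A_w^2,$$
where
$$A=1-\pi+\pi E\psi'(e_1),\quad A_w=1-\pi+\pi Ew(e_1),\quad B=1-\pi+\pi E\psi(e_1)^2.$$
We have $E\psi'(e_1)=Ee_1\psi(e_1)>0$ and $\psi'(x)=w(x)-2x^{-2}1\{|x|>1\}$. Thus $0<A<A_w$. At the exact maximizer, $T_S$ has limiting variance $A_w^2/A^2>1$.

*Part 4a, second case: $k_n=o(n)$ and $\nu^2k_n\ge\pi n$.* Let $e_i\sim N(0,1)$. Form $k_n$ blocks, each with two halves of size $m=\lfloor n/(2k_n)\rfloor\to\infty$. A candidate assigns variance 2 to one half of each block and variance 1 to all other observations. There are $2^{k_n}$ candidates, with no free covariance parameters and no penalty. All have the same $M$ and the same $\det V$.

In each block, $\theta^\circ$ assigns variance 2 to the half with the larger sum of squares. Switching this choice in block $j$ lowers $L$ by $|H_j|/4$, where $H_j$ is the difference between the two sums of squares. Call the block *useful* if:

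- its first sum of squares lies in $[m,m+\sqrt m]$;
- $|H_j|\le\sqrt{\pi m/k_n}$;
- switching increases $\sum_iW_ie_i$ by at least $\sqrt m$.

For large $m$, the $\chi_m^2$ density is at least a constant times $m^{-1/2}$ on $[m-\sqrt m,m+2\sqrt m]$. Given sums of squares in this range, the two half-sums divided by $\sqrt m$ are independent and asymptotically standard normal. Blocks are therefore useful independently, with probability at least $c_1/\sqrt{k_n}$ for some $c_1\in(0,1)$.

By the Paley–Zygmund inequality, with probability bounded away from zero there are at least $r=\lceil c_1\sqrt{k_n}/2\rceil$ useful blocks. Switch $r$ of them. This lowers $L$ by at most $\sqrt{\pi m}/2\le\nu/2$. It raises $\sum_iW_ie_i$ by at least a constant times $\sqrt n$.

Equation (8), applied with tolerance zero, gives $\sup F=L(\theta^\circ)+O_p(1)$. Since $\nu\to\infty$, both $\theta^\circ$ and the switched model lie in $\mathcal N$, apart from an event of vanishing probability. The switch changes $\sum_iW_i^2e_i^2$ by $O(\sqrt m)$, and $\sup_\theta|\hat\beta(\theta)|=o_p(1)$ by Lemma 1. The two sandwich standard errors are thus asymptotically equal and of order $n^{-1/2}$. The two statistics differ by at least a constant with probability bounded away from zero, so 1b fails.

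*Parts 4b and 4c.* Let $n=3m$, with groups $A,B,C$ of size $m$. Take independent, identically distributed $\xi_i$ with mean zero, variance one, and finite fourth moment. Put $e_i=\sqrt3\,\xi_i$ in $A\cup B$ and $e_i=\xi_i$ in $C$. The two unpenalized candidates are
$$V_i=\sigma^2+d\,1\{i\in A\},\qquad V_i=\sigma^2+d\,1\{i\in B\},\qquad \sigma^2\ge1,\ d\ge0.$$
Assumption 4 holds with $\lambda=0$, by increasing $\sigma^2$. In each model the estimate of $(\sigma^2,d)$ converges to $(2,1)$.

Put $S_A=m^{-1/2}\sum_{i\in A}e_i$ and $R_A=\sum_{i\in A}e_i^2$, and define the same quantities for the other groups. In the first model, both Wald statistics equal $T_A+o_p(1)$, where
$$T_A=\sqrt{3/4}\,(S_A/3+S_B/2+S_C/2).$$
Up to a constant common to both models, its maximized criterion is
$$F_A=-\frac m2\log\frac{R_A}m-m\log\frac{R_B+R_C}{2m}+\frac12T_A^2+o_p(1).$$
The formulas for the second model interchange $A$ and $B$.

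For 4b, let $\xi_i$ be a finite normal mixture with $E\xi_i^3\ne0$. Then $F_A-F_B=(R_A-R_B)/12+O_p(1)$. The pair $\{T_A,(R_A-R_B)/\sqrt m\}$ has a centered normal limit $(T,H)$, whose covariance is a nonzero multiple of $E\xi_i^3$. By the symmetry between $A$ and $B$, the selected statistic converges to the law of $T$ given $H>0$. That law has nonzero mean.

For 4c, let $\xi_i=\pm1$ with equal probabilities. Then $R_A=R_B$ and $F_A-F_B=(T_A^2-T_B^2)/2+o_p(1)$. The absolute value of the selected statistic converges to the larger absolute value of two standard normal variables with correlation $15/16$. Both intervals therefore undercover. ∎
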